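# Shrinkage estimation with Markov random field priors: minimaxity, admissibility and graph colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies which spatial priors give a minimax Bayes estimator of a normal mean with known covariance matrix under invariant quadratic loss. The priors are finite products of potentials with fixed hyperparameters and regular tails. No nonconstant prior of this kind is minimax if each potential depends on at most two linear forms. This excludes the usual fixed-scale pairwise-difference, total variation and horseshoe smoothing priors on every graph. For independent observations and clique potentials of any order, the decay rate of a minimax prior is bounded in terms of the chromatic number of the graph. Consequently, no proper Markov prior with smooth tails on a planar map is minimax. An explicit prior attains the bound on periodic lattices tiled by a window of $k$ sites. On such lattices, with at least eleven sites and smooth tails, dominating, admissible minimax and proper Bayes minimax estimators exist exactly when $k\ge3$, $k\ge4$ and $k\ge5$, respectively. For intrinsic priors and equal variances, the first two thresholds are $4$ and $6$.

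*Keywords:* admissibility, chromatic number, Markov random field prior, minimaxity, small area estimation, Stein estimator

*2010 MSC:* 62C20, 62C15, 62M40

## 1. Introduction

Since Stein [22] and James and Stein [17], it has been known that the maximum likelihood estimator of a normal mean can be uniformly improved exactly when the dimension is at least three. Much of the later theory asks which priors deliver the improvement. Strawderman [24] found proper Bayes minimax estimators in dimension five or more, and showed in [25] that no spherically symmetric ones exist in dimension three or four. Brown [7] related admissibility to the tails of the marginal density. Stein [23] proved minimaxity for superharmonic priors, and Fourdrinier, Strawderman and Wells [14] proved it for certain Student priors.

Nakada, Kubokawa, Ghosh and Karmakar [20] brought this question to spatial smoothing and small area estimation. Their prior is a Gaussian Markov random field with a singular precision matrix and a scale $\tau^2$. In the line of [1] and [19], they obtained minimax estimators by estimating $\tau^2$ or by giving it a hyperprior. They also gave necessary conditions, which concern the unbiased estimator of the risk.

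A common unknown scale ties all areas together. The prior loses its Markov property, and one very large contrast switches off the shrinkage everywhere. Spatial statisticians deal with large contrasts by using heavy-tailed potentials [3, 12, 15]; see [4] for recent work in small area estimation. This leads to the question studied here: can a Markov prior, without a common unknown scale, guarantee improvement over the direct estimator? We work under conditions on the tails of the potentials, and our necessary conditions concern the risk itself.

There are three main findings. First, pairwise interactions never suffice. A minimax prior that is not constant must have a potential depending on at least three linear forms.

Secondly, higher-order interactions meet a global obstruction. Suppose the $m$ observations are independent and the neighbourhood graph can be coloured with $k\ge3$ colours. Then the marginal density of a minimax Markov prior cannot have a tail exponent exceeding $2m(k-2)/k$. For the complete graph this is the familiar constant $2(m-2)$. For a planar map it is $m$, by the four colour theorem, and for smooth tails this excludes all proper priors, however many areas there are.

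Thirdly, the bound is attained on periodic lattices tiled by a window. This gives exact thresholds for minimaxity, admissibility and propriety, and an explicit stationary smoother that is both admissible and minimax. The role of colouring is real. On a cycle of $m\ge5$ sites with interactions of range three, a proper minimax prior with smooth tails exists if and only if $4$ does not divide $m$.

The closest earlier result that we know is due to Brown and Zhao [8], who studied the inadmissibility of shrinkage applied separately to disjoint blocks. Recent work treats proper multiple shrinkage priors [5] and the failure of minimaxity for neural network priors with fixed scale [10]. In our setting the cliques overlap, the marginal density does not factor, and each coordinate of the Bayes estimator may depend on all the data.

Section 2 describes the priors and gives examples. Section 3 contains the general conditions for minimaxity, and Section 4 applies them to maps and lattices. Section 5 has concluding remarks. The proofs are collected in the Appendix.

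## 2. Bayes Estimation for Markov Priors

### 2.1. Priors and Bayes estimators

Let $y\sim\mathcal N_m(\theta,\Sigma)$ with $\Sigma$ known and positive definite, and let $R(\theta,\widehat\theta)=E[(\widehat\theta-\theta)^\top\Sigma^{-1}(\widehat\theta-\theta)]$. An estimator is minimax when its risk never exceeds $m$, the risk of $y$. We consider locally integrable prior densities

$$\pi(\theta)=\prod_{\ell=1}^L\psi_\ell(A_\ell\theta),\tag{1}$$

where $A_\ell$ is an $r_\ell\times m$ matrix of rank $r_\ell\ge1$, and the potential $\psi_\ell$ is positive and finite almost everywhere. Two conditions on the tails will be used.

**(A1)** Outside a compact set, each $\log\psi_\ell$ equals $u_\ell+v_\ell$, where $u_\ell$ is a real-valued concave function and $v_\ell$ is a uniformly continuous function on $\mathbb R^{r_\ell}$.

**(A2)** Condition (A1) holds with $u_\ell$ a polynomial of degree at most two, and with $v_\ell$ a smooth function whose partial derivatives of each positive order are bounded.

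These are the *regular* and *smooth* tails of the abstract. Inside the compact set, poles and discontinuities are allowed.

Let $G$ be a graph on $\{1,\dots,m\}$. We call (1) a *Markov prior on $G$* if each $A_\ell\theta$ involves only the coordinates in one clique of $G$. This is the usual clique factorization [2]. The prior is *intrinsic* if $A_\ell1_m=0$ for all $\ell$, so that the overall level is not shrunk.

Multiplying $y$ and $\theta$ by $\Sigma^{-1/2}$ preserves the form (1), the ranks, (A1) and (A2). It preserves the Markov property if $\Sigma$ is diagonal, and the intrinsic property if $\Sigma$ is a multiple of $I_m$. All formulas below are written in these standardized coordinates. With $\phi$ the density of $\mathcal N_m(0,I_m)$, the marginal density and the Bayes estimator are

$$f=\pi*\phi,\qquad \widehat\theta^\pi=y+g(y),\qquad g=\nabla\log f.\tag{2}$$

Under (A1), $f$ is finite by Lemma 1 in the Appendix. We call $\pi$ minimax or admissible when $\widehat\theta^\pi$ is.

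### 2.2. Examples: pairwise differences, smoothing and window priors

**Example 1** (Pairwise differences). The priors $\prod_{i\sim j}\psi_{ij}(\theta_i-\theta_j)$ of [3] have $r_\ell=1$. Normal potentials give multi-task averaging [13] and the random effects distribution of [20] with $\tau^2$ fixed. Normal, Laplace, Huber, log-cosh, Student and horseshoe potentials all satisfy (A2).

**Example 2** (Smoothing). Potentials of $\theta_i-2\theta_{i+1}+\theta_{i+2}$, or of any other linear filter, have $r_\ell=1$. Independent local scale parameters, as in [12], can be integrated into the potentials. The isotropic total variation prior on a planar grid has $r_\ell\le2$.

**Example 3** (Window priors). Let $W_1,\dots,W_L$ be cliques of $G$. Let $P_\ell$ be an orthogonal projection of rank $r_\ell$ whose range consists of vectors supported on $W_\ell$. For instance, $P_\ell\theta$ may be the vector of deviations from the mean in $W_\ell$, or of residuals from a regression fitted in $W_\ell$. The prior

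$$\pi(\theta)=\prod_{\ell=1}^L\big(\tau^2+\|P_\ell\theta\|^2\big)^{-a_\ell}\tag{3}$$

is Markov on $G$ and satisfies (A2). It is a mixture of the kernels $\exp(-\theta^\top C\theta/2)$ used in [20], where $C$ is a combination of the $P_\ell$ with independent gamma coefficients.

## 3. Conditions for Minimaxity

We first determine the matrices $A_\ell$ for which improvement over $y$ is possible.

**Proposition 1.** *Let $\Sigma$ be arbitrary. If the prior (1) satisfies (A1), has $r_\ell\le2$ for all $\ell$, and is minimax, then it is constant almost everywhere and $\widehat\theta^\pi=y$. Conversely, if some $r_\ell\ge3$, there are potentials satisfying (A2) for which $\widehat\theta^\pi$ dominates $y$.*

Thus none of the priors in Examples 1 and 2 with regular tails improves on $y$, whatever the graph and the fixed scale. A nonconstant minimax Markov prior satisfying (A1) requires a clique of three sites, and an intrinsic one requires a clique of four.

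The next proposition is the main result. It allows potentials of any rank. Recall that $G$ is $k$-colourable if its vertices can be given at most $k$ colours so that adjacent vertices differ in colour.

**Proposition 2.** *Let $\Sigma$ be diagonal, and let $\pi$ be a minimax Markov prior on $G$ satisfying (A1). Put $p=1$ if $\pi$ is intrinsic and $\Sigma$ is a multiple of $I_m$, and $p=0$ otherwise. Suppose that $G$ is $k$-colourable, where $k\ge p+3$, and define*

$$\alpha=\frac{2m(k-p-2)}{k}.\tag{4}$$

*Then the following hold.*

(i) *For almost every unit vector $\omega$, $\liminf_{r\to\infty}\log f(r\omega)/\log r\ge-\alpha$.*

(ii) *If $\alpha<m-2$, then $\widehat\theta^\pi$ is inadmissible.*

(iii) *If $\alpha<m$, or if $\alpha=m$ and (A2) holds, then $\pi$ is improper.*

**Remark 1.** The idea of the proof is as follows. Two sites of the same colour never share a potential. Giving all sites of each colour a common value therefore produces no mixed terms in the Laplacian of $\log\pi$. This reduces a differential inequality in $m$ dimensions to one in $k-p$ dimensions. The risk involves $\log f$ and not $\log\pi$, so we also show that minimaxity forces the two to be close on large scales.

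We now turn to sufficient conditions. Choose weights $w_\ell>0$ such that

$$\sum_{\ell:\,i\in W_\ell}w_\ell\le1,\qquad i\in\{1,\dots,m\}.\tag{5}$$

**Proposition 3.** *For the prior (3), assume that $r_\ell\ge3$, $0<a_\ell\le w_\ell(r_\ell-2)$ and $\tau^2\ge2r_\ell$ for all $\ell$.*

(i) *The prior is minimax, and for every $\theta$,*

$$R(\theta,\widehat\theta^\pi)\le m-\sum_{\ell=1}^L\frac{2a_\ell\tau^2}{\big(|W_\ell|\tau^2+\|P_\ell\theta\|^2\big)^2}.\tag{6}$$

(ii) *Suppose that one can choose $n_\ell\le2a_\ell$ vectors from the range of each $P_\ell$ so that all the chosen vectors are linearly independent and $\sum_\ell n_\ell\ge m-1$. Then $\widehat\theta^\pi$ is admissible. If moreover $\sum_\ell n_\ell=m$ and $n_\ell<2a_\ell$ for all $\ell$, then $\pi$ is proper.*

**Remark 2.** In (6), every window with $P_\ell\theta=0$ contributes a fixed saving, however large the contrasts are elsewhere. For the estimators in [20], the total saving tends to zero when a single penalized contrast tends to infinity.

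The negative results need some condition on the tails. Without one, a common scale can be hidden in the fine digits of one coordinate.

**Proposition 4.** *Let $m\ge5$ and $\Sigma=I_m$. There is a proper minimax prior, positive almost everywhere, of the form $\prod_{i=2}^m\psi_i(\theta_1,\theta_i)$. Its potentials do not all satisfy (A1).*

## 4. Small Area Estimation on Maps and Lattices

### 4.1. Planar maps

In area-level models, $\Sigma$ is diagonal, and two areas are commonly taken to be adjacent when they share a stretch of border. If each area is connected, the resulting graph is planar, and hence $4$-colourable [21]. Taking $k=4$ in Proposition 2 gives $\alpha=m$ for $p=0$ and $\alpha=m/2$ for $p=1$. This proves the following.

**Proposition 5.** *Let $G$ be planar.*

(i) *For any diagonal $\Sigma$, no proper Markov prior on $G$ satisfying (A2) is minimax.*

(ii) *If $\Sigma$ is a multiple of $I_m$ and $m\ge5$, no intrinsic Markov prior on $G$ satisfying (A1) is both minimax and admissible.*

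**Remark 3.** A bounded enlargement of the neighbourhoods removes the obstruction. The vertices of any connected graph with $m\ge6$ can be ordered cyclically so that consecutive ones are at distance at most three [18]. Take all windows of six consecutive vertices, with $w_\ell=1/6$ and $a_\ell=1/2$. Let $P_\ell$ project on the vectors supported on $W_\ell$ and orthogonal to $\Sigma^{-1/2}1_m$. Proposition 3 applies with the $m-1$ contrasts between consecutive vertices. Thus every connected map with $m\ge6$ and diagonal $\Sigma$ has an intrinsic, admissible and minimax prior whose interactions have range at most $15$.

### 4.2. Exact thresholds on lattices

Let the sites form a finite abelian group $\Gamma$, such as a periodic lattice. Let $W\subset\Gamma$ have $k$ elements, contain $0$ and generate $\Gamma$. Assume that some translates of $W$ partition $\Gamma$. Two distinct sites are adjacent if some translate of $W$ contains both.

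**Proposition 6.** *Let $m=|\Gamma|\ge11$, and consider Markov priors on this graph that satisfy (A2).*

(i) *Let $\Sigma$ be diagonal. A nonconstant minimax prior exists if and only if $k\ge3$. An admissible minimax prior exists if and only if $k\ge4$. A proper minimax prior exists if and only if $k\ge5$.*

(ii) *Let $\Sigma$ be a multiple of $I_m$. A nonconstant intrinsic minimax prior exists if and only if $k\ge4$. An admissible intrinsic minimax prior exists if and only if $k\ge6$.*

*In every case of existence, one may take*

$$\pi(\theta)=\prod_{\ell\in\Gamma}\big(2k+\|P_\ell\theta\|^2\big)^{-(k-p-2)/k}.\tag{7}$$

*In (i), $p=0$ and $P_\ell$ is the coordinate projection on $\ell+W$. In (ii), $p=1$ and $P_\ell$ takes deviations from the mean in $\ell+W$.*

The prior (7) decays with exactly the exponent (4) in almost every direction, so Proposition 2(i) is sharp. Table 1 lists the consequences for familiar neighbourhoods. Its first row follows from Proposition 1.

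**Table 1.** The best that a nonconstant Markov prior satisfying (A2) can achieve on a periodic square grid with equal variances and side divisible by $30$.

| Neighbours | Window | $k$ | General priors | Intrinsic priors |
|---|---|---|---|---|
| 4 | adjacent pairs | 2 | not minimax | not minimax |
| 6 | three-site corner | 3 | minimax, inadmissible | not minimax |
| 8 | $2\times2$ | 4 | admissible minimax, improper | minimax, inadmissible |
| 12 | five-site cross | 5 | proper minimax | minimax, inadmissible |
| 24 | $3\times3$ | 9 | proper minimax | admissible minimax |

On these lattices, $k$ is both the chromatic number and the size of the largest clique. The next result shows that the clique size alone does not decide.

**Proposition 7.** *Place $m\ge5$ sites on a cycle, and join two sites when their distance is at most three. Let $\Sigma$ be diagonal. A proper minimax Markov prior satisfying (A2) exists if and only if $4$ does not divide $m$. When it exists, each potential can be taken to involve four consecutive sites.*

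For example, such a prior exists on a cycle of $13$ sites but not on one of $12$, although the largest clique has four sites in both cases.

## 5. Concluding Remarks

For Markov priors with regular tails, the ranks of the potentials decide whether improvement over the direct estimator is possible. The chromatic number limits how fast a minimax prior can decay, and so limits admissibility and propriety. The results also clarify the role of the common scale in [20]. With that scale fixed, no change of the pairwise potentials within (A1) yields an improvement over $y$.

Several questions remain open. The thresholds are exact on the lattices of Section 4.2, but we have not characterized all graphs that carry an admissible or a proper minimax prior. We do not know whether (A2) can be replaced by (A1) in the case $\alpha=m$, or whether potentials of three sites can give a proper minimax prior with regular tails. Unknown sampling variances and hyperparameters shared by all potentials are not covered.

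## A. Appendix

Throughout, $Z\sim\mathcal N_m(0,I_m)$, $\phi_s$ is the density of $\mathcal N_m(0,sI_m)$, and $\Delta$ is the Laplacian. The letters $c$ and $C$ denote positive constants that may depend on the prior and on $m$, and may change between formulas. When $g$ and its first derivatives are bounded, Stein's formula [23] gives

$$R(\theta,\widehat\theta^\pi)-m=E\big[2\Delta f(y)/f(y)-\|g(y)\|^2\big].\tag{8}$$

We also use the inequality of Brascamp and Lieb [6]: under a probability density $e^{-V}$ with $\nabla^2V\ge bI$, $b>0$, one has $\mathrm{Var}(\varphi)\le b^{-1}E\|\nabla\varphi\|^2$. For the normal density this is the Gaussian Poincaré inequality.

Under (A1), put $u(\theta)=\sum_\ell u_\ell(A_\ell\theta)$, $v(\theta)=\sum_\ell v_\ell(A_\ell\theta)$ and $h=u+v$. Then $\pi=e^h\sigma$, where $\sigma(\theta)=\prod_\ell\sigma_\ell(A_\ell\theta)$ is locally integrable and each $\sigma_\ell$ equals $1$ outside a compact set. Define

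$$F(\theta)=E\log f(\theta+Z),\qquad \mathcal E(\theta)=E\|g(\theta+Z)\|^2.$$

Part (ii) of the first lemma is a form of the information inequality argument of Hodges and Lehmann [16] and Stein [22].

**Lemma 1.** *Assume (A1).*

(i) *Every sequence of translates of $\sigma$ has a subsequence converging in $L^1_{\rm loc}$ to an almost everywhere positive function. The integrals of $\sigma$ over unit balls are bounded away from $0$ and $\infty$. The functions $f$ and $F$ are finite and smooth.*

(ii) *If $\pi$ is minimax, then $\mathcal E\le4m$, and for all $z\in\mathbb R^m$ and $s>0$,*

$$\|\nabla F\|^2\le\mathcal E\le-2\Delta F,\qquad E\,\mathcal E(z+sZ)\le4m/s^2.\tag{9}$$

(iii) *If $\pi$ is minimax, then $h$ is uniformly continuous, and $h-\log f$ and $h-F$ are bounded. Under (A2), the derivatives of $h$ of each positive order are bounded as well.*

**Proof.** For Part (i), let $z_n$ be any sequence. Pass to a subsequence along which $A_\ell z_n$ converges for $\ell$ in a set $J$, while $\|A_\ell z_n\|\to\infty$ for $\ell\notin J$. The projection $z_n'$ of $z_n$ on $(\bigcap_{\ell\in J}\ker A_\ell)^\perp$ converges to some $z'$. Put $\sigma_J(\theta)=\prod_{\ell\in J}\sigma_\ell(A_\ell\theta)$. On each compact set, $\sigma(\cdot+z_n)=\sigma_J(\cdot+z_n')$ for large $n$. Hence $\sigma_J$ is locally integrable, and the translates converge in $L^1_{\rm loc}$ to $\sigma_J(\cdot+z')$.

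The bounds over unit balls follow by contradiction. Since $h(\theta)\le C(1+\|\theta\|)$, the function $f$ is finite and smooth, and $\log f(y)\le C(1+\|y\|)$. Also, $\log f(y)+\|y\|^2/2$ is convex. So $|\log f|$ grows at most quadratically, and $F$ is finite and smooth.

For Part (ii), write $g=(\widehat\theta^\pi-\theta)-(y-\theta)$. The triangle inequality gives $\mathcal E\le4m$. We have $\nabla F(\theta)=Eg(\theta+Z)$ and $\Delta F(\theta)=E[Z^\top g(\theta+Z)]$. Thus the risk is $m+\mathcal E+2\Delta F$, which gives the first part of (9). Integration by parts then gives

$$E\,\mathcal E(z+sZ)\le-\frac2sE[Z^\top\nabla F(z+sZ)]\le\frac2s\{m\,E\,\mathcal E(z+sZ)\}^{1/2},$$

which is the second part.

For Part (iii), choose $c_0$ with $v(\theta)\le c_0(1+\|\theta\|)$, and let $\lambda$ be any supergradient of $u$. By Part (i), $f(y)\le C_\lambda\exp(\lambda^\top y+c_0\|y\|)$, so that $F(\theta)\le C_\lambda'+\lambda^\top\theta+c_0\|\theta\|$. Since $\|\nabla F\|\le2\sqrt m$, it follows that $\|\lambda\|\le c_0+2\sqrt m$. Hence $u$ is Lipschitz, and under (A2) it is affine. This proves the assertions on $h$. In particular, $|h(y+x)-h(y)|\le C(1+\|x\|)$. By Part (i),

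$$f(y)e^{-h(y)}=\int\phi(x)e^{h(y+x)-h(y)}\sigma(y+x)\,dx$$

lies between two positive constants. So $h-\log f$ is bounded, and therefore so is $h-F$. $\square$

**Proof of Proposition 1.** Suppose that $\pi$ is minimax and all $r_\ell\le2$. We first show that for each $\ell$ there are $z_n\in\ker A_\ell$ and constants $c_n$ such that

$$\log\pi(\cdot+z_n)-c_n\to0\quad\text{almost everywhere}.\tag{10}$$

For a compactly supported Lipschitz function $\chi$, (9) gives $\int\mathcal E\chi^2\le4\int\chi\,\nabla\chi^\top\nabla F$. By the Cauchy–Schwarz inequality,

$$\int\mathcal E\chi^2\le16\int\|\nabla\chi\|^2.$$

Take $\chi(x+z)=\chi_1(x)\chi_2(z)$ for $x\in(\ker A_\ell)^\perp$ and $z\in\ker A_\ell$, omitting $\chi_2$ if the kernel is trivial. Since $x$ has dimension at most two, $\chi_1$ can equal $1$ on the unit ball and have $\int\|\nabla\chi_1\|^2$ arbitrarily small. A linear cut-off does this in dimension one, and a logarithmic cut-off in dimension two. By dilation, $\chi_2$ can then have $\int\chi_2^2=1$ and $\int\|\nabla\chi_2\|^2$ arbitrarily small.

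Hence there are $x_n$ with $\|x_n\|\le1$ and $z_n\in\ker A_\ell$ such that $\mathcal E(x_n+z_n)\to0$. It follows that $g(\cdot+z_n)\to0$ in $L^2_{\rm loc}$.

By Lemma 1 and the Arzelà–Ascoli theorem, a subsequence of $\pi(\cdot+z_n)e^{-h(z_n)}$ converges in $L^1_{\rm loc}$ and almost everywhere to a positive function $\pi_\infty$. The integrals of these functions over the unit ball centred at $x$ are at most $Ce^{C\|x\|}$. So their marginal densities, and the gradients of these densities, converge pointwise. Fatou's lemma gives $\nabla\log(\pi_\infty*\phi)=0$. By uniqueness of Laplace transforms, $\pi_\infty$ is constant. This proves (10).

We now use repeated differences, a standard device for sums of ridge functions (cf. [11]). Let $D_t\varphi=\varphi(\cdot+t)-\varphi$. For $t_0\in\mathbb R^m$ and $t_\ell\in\ker A_\ell$, put

$$q_j=D_{t_j}\cdots D_{t_1}D_{t_0}\log\pi.$$

By (1), $q_L=0$ almost everywhere for every choice of the vectors. Suppose that the same is true of $q_j$ for some $j\ge1$. Then $q_{j-1}(\cdot+z)=q_{j-1}$ almost everywhere for each $z\in\ker A_j$. Along the sequence (10) with $\ell=j$, the left side tends to zero. Hence $q_{j-1}=0$. By induction, $D_{t_0}\log\pi=0$ almost everywhere for every $t_0$, and $\pi$ is constant.

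Conversely, let $r_\ell\ge3$, and let $P$ project on the row space of $A_\ell$. The prior $(1+\|P\theta\|^2)^{-1/2}$ is a function of $A_\ell\theta$, satisfies (A2) and is superharmonic. Then $\Delta f\le0$, and (8) is negative. $\square$

**Proof of Proposition 2.** The proof has five steps.

*Step 1: comparison of $h$ and $F$.* Put $\rho=h-F$, which is bounded, and

$$\epsilon(s)=\sup_z\{E\rho(z+sZ)^2\}^{1/2}.$$

We show that as $s\to\infty$,

$$\epsilon(s)\to0\ \text{ under (A1)},\qquad \epsilon(s)=O\{(\log s)^{-8}\}\ \text{ under (A2)}.\tag{11}$$

The set $\{\sigma\ne1\}$ lies in a finite union of slabs of bounded width. Let $d(z)$ be the distance from $z$ to this union. Then $Ee^{-2d(z+sZ)}\le C/s$ uniformly in $z$.

Define $b_z(x)=e^{h(z+x)-F(z)}-1$. We have

$$(b_z*\phi)(y)=\{f(z+y)e^{-F(z)}-1\}+\int\phi(y-x)e^{h(z+x)-F(z)}\{1-\sigma(z+x)\}\,dx.$$

Set $y=Z$. The variable $a=\log f(z+Z)-F(z)$ has $Ea^2\le\mathcal E(z)$ by the Poincaré inequality, and $|a|\le C(1+\|Z\|)$ by Lemma 1(iii). We apply $|e^a-1|\le|a|e^{|a|}$ to the first term and Lemma 1(i) to the second, and obtain

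$$E|(b_z*\phi)(Z)|\le C\{\mathcal E(z)^{1/2}+e^{-d(z)}\}.\tag{12}$$

If $Z'$ is an independent copy of $Z$, the law of $Z$ given $Z+Z'=x$ is $\mathcal N_m(x/2,I_m/2)$. Therefore

$$\int b_z(x)\phi_2(x)e^{i\xi^\top x}dx=e^{\|\xi\|^2}E\big[(b_z*\phi)(Z)e^{2i\xi^\top Z}\big].\tag{13}$$

Let $K$ be a Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Put $K_T(x)=T^mK(Tx)$. By Fourier inversion, (12) and (13),

$$|\{K_T*(b_z\phi_2)\}(0)|\le CT^me^{T^2}\{\mathcal E(z)^{1/2}+e^{-d(z)}\}.$$

The functions $b_z\phi_2$ are uniformly bounded and equicontinuous. Hence

$$\vartheta(T)=\sup_z\big|\{K_T*(b_z\phi_2)\}(0)-b_z(0)\phi_2(0)\big|\to0\qquad(T\to\infty).$$

Under (A2), their derivatives of each order are uniformly bounded. Since all moments of $K$ of positive order vanish, Taylor's formula then gives $\vartheta(T)=O(T^{-16})$.

Finally, $|\rho(z)|\le C|b_z(0)|$, because $b_z(0)=e^{\rho(z)}-1$ and $\rho$ is bounded. Taking $T^2=(\log s)/4$ and using (9), we get

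$$\epsilon(s)\le C(\log s)^{m/2}s^{-1/4}+C\vartheta(T),$$

which proves (11).

*Step 2: reduction by colouring.* Fix $s>0$, and put $\Phi(x)=Eh(sx+sZ)$ and $\Psi(x)=EF(sx+sZ)$. By (9) and Jensen's inequality, $\|\nabla\Psi\|^2\le\min(4m,-2\Delta\Psi)$. The gradient and the Laplacian of $\Phi-\Psi$ are $E[Z\rho(sx+sZ)]$ and $E[(\|Z\|^2-m)\rho(sx+sZ)]$. Both are bounded by $C\epsilon(s)$. Thus

$$2\Delta\Phi+\|\nabla\Phi\|^2\le\varepsilon\quad\text{on }\mathbb R^m,\qquad \varepsilon=C\epsilon(s),\tag{14}$$

where $C$ does not depend on $s$.

If $i\ne j$ are not adjacent, no term of $h$ involves both coordinates, so the mixed differences of $h$ in these coordinates vanish. Hence the Hessian $H$ of $\Phi$ has $H_{ij}=0$. If $p=1$, then also $H1_m=0$.

Let $U_0$ be the $m\times k$ matrix of colour indicators, and put $n=k-p\ge3$. Choose a $k\times n$ matrix $Q$ with $QQ^\top=I_k-(p/k)1_k1_k^\top$, and set $U=U_0Q$. Then $UU^\top=U_0U_0^\top-(p/k)1_m1_m^\top$. Distinct sites of the same colour are not adjacent, so

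$$\mathrm{tr}(U^\top HU)=\mathrm{tr}\,H,\qquad \mathrm{tr}(U^\top U)=n\kappa,\qquad \kappa=m/k.\tag{15}$$

Note that $\alpha=2\kappa(n-2)$.

Let $V$ be uniform on the unit sphere of $\mathbb R^n$. Put $M(r)=E\Phi(rUV)$ and $\eta(r)=-rM'(r)$. By (15), the Laplacian of $x\mapsto\Phi(Ux)$ is $(\Delta\Phi)(Ux)$. The formula for spherical means and the Cauchy–Schwarz inequality give

$$r\eta'+(n-2)\eta=-r^2E\Delta\Phi(rUV),\qquad \eta^2\le\kappa r^2E\|\nabla\Phi(rUV)\|^2.$$

Together with (14), these yield

$$r\eta'\ge\frac{\eta(\eta-\alpha)}{2\kappa}-\frac{\varepsilon r^2}{2}.\tag{16}$$

Fix $r_0>0$ and $0<\delta\le1/2$. Put $r_1=r_0/\delta$ and $\zeta=\eta-\alpha-\varepsilon r_1^2$. At any point of $(0,r_1]$ where $\zeta>0$, we have $\eta/(2\kappa)\ge1+\zeta/(2\kappa)$. There (16) gives $r\zeta'\ge\zeta+\zeta^2/(2\kappa)$, that is, $(r/\zeta)'\le-1/(2\kappa)$.

If $\zeta(r_0)>0$, then $\zeta$ increases and stays positive on $[r_0,r_1]$. Integration gives $r_0/\zeta(r_0)\ge(r_1-r_0)/(2\kappa)$, and so $\zeta(r_0)\le4\kappa\delta$. We conclude that

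$$\eta(r)\le\alpha+\varepsilon r^2/\delta^2+4\kappa\delta\qquad\text{for all }r>0.\tag{17}$$

*Step 3: return to $m$ dimensions.* Let $\widetilde Z\sim\mathcal N_n(0,I_n)$ be independent of $Z$. The first and second derivatives of $\Phi$ are bounded. Gaussian integration by parts and (15) show that

$$\frac{d}{dx}E\Phi\big(t\sqrt{1-x}\,Z+t\sqrt x\,U\widetilde Z\big)=\frac{t^2}{2}E\,\mathrm{tr}\{(UU^\top-I_m)H\}=0,\qquad 0<x<1.$$

Hence $E\Phi(tZ)=EM(t\|\widetilde Z\|)$. With $B(r)=Eh(rZ)$, the left side equals $B(s\sqrt{1+t^2})$. Differentiate in $t$, use (17), and take $t^2=1/\delta$. For $r=s\sqrt{1+1/\delta}$, this gives

$$-rB'(r)\le(1+\delta)\{\alpha+C\epsilon(s)\delta^{-3}+4\kappa\delta\}.$$

Under (A1), let $r\to\infty$ and then $\delta\to0$. By (11), $\limsup\{-rB'(r)\}\le\alpha$. Under (A2), take $\delta=(\log r)^{-2}$. Then $-rB'(r)\le\alpha+C(\log r)^{-2}$ for large $r$. We integrate these bounds and recall that $h-\log f$ is bounded. For large $r$,

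$$E\log f(rZ)\ge\begin{cases}-\{\alpha+o(1)\}\log r&\text{under (A1)},\\ -\alpha\log r-C&\text{under (A2)}.\end{cases}\tag{18}$$

*Step 4: Parts (iii) and (i).* By Jensen's inequality,

$$\int(f\phi_{r^2})^{1/2}\ge c\exp\Big\{\frac12E\log f(rZ)+\frac m2\log r\Big\}.$$

Under the assumptions of Part (iii), (18) keeps the right side away from zero. If $f$ were integrable, the left side would be at most

$$\Big\{P(\|rZ\|\le b)\int f\Big\}^{1/2}+\Big(\int_{\|y\|>b}f\Big)^{1/2}$$

for every $b>0$, and would tend to zero as $r\to\infty$. So $\int\pi=\int f=\infty$.

For Part (i), let $r\ge2$. By (9),

$$E\|g(rZ)\|^2=E\,\mathcal E(\sqrt{r^2-1}\,Z)\le8m/r^2.$$

The Poincaré inequality gives $\mathrm{Var}\{\log f(rZ)\}\le8m$. For $j\ge1$, Minkowski's inequality shows that $\xi_j=\int_{e^j}^{e^{j+1}}\|g(rZ)\|\,dr$ has $E\xi_j^2\le8m$. By Chebyshev's inequality and the Borel–Cantelli lemma, both $\xi_j$ and $\log f(e^jZ)-E\log f(e^jZ)$ are $o(j)$ almost surely. On $[e^j,e^{j+1}]$, the function $r\mapsto\log f(rZ)$ varies by at most $\|Z\|\xi_j$. Part (i) now follows from (18).

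*Step 5: Part (ii).* This step is a direct form of the inadmissibility criterion of Brown [7]. Fix $0<\nu<m-2-\alpha$. By Part (i), there are $c_1>0$ and a set $\Omega$ of unit vectors, of positive surface measure, such that

$$r^{m-1}f(r\omega)\ge c_1r^{1+\nu},\qquad r\ge1,\ \omega\in\Omega.$$

For such $r$ and $\omega$, define

$$\gamma(r\omega)=-\frac{c_1\nu(1-r^{-\nu})}{r^{m-1}f(r\omega)}\,\omega,$$

and put $\gamma=0$ elsewhere. Then $\|\gamma(r\omega)\|\le\nu r^{-1-\nu}$.

Fix $\theta$, and let $J(y)=\phi(y-\theta)/f(y)$, so that $\nabla J=-(\widehat\theta^\pi-\theta)J$. Put

$$I=c_1\nu^2\int_\Omega\int_1^\infty r^{-1-\nu}J(r\omega)\,dr\,d\omega\in(0,\infty).$$

In polar coordinates, $E\|\gamma(y)\|^2\le I$. Since $J\to0$ along the rays in $\Omega$, integration by parts gives

$$E[\gamma(y)^\top(\widehat\theta^\pi-\theta)]=c_1\nu\int_\Omega\int_1^\infty(1-r^{-\nu})\,\frac{\partial J(r\omega)}{\partial r}\,dr\,d\omega=-I.$$

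Hence $R(\theta,\widehat\theta^\pi+\gamma)\le R(\theta,\widehat\theta^\pi)-I$ for every $\theta$. $\square$

The constructions use the following lemma. Write $\|\cdot\|_F$ for the Frobenius norm, and put

$$\mathcal Q(h)=2\Delta h+\|\nabla h\|^2+2\|\nabla^2h\|_F^2.$$

**Lemma 2.** *Let $\pi=e^h$, where $h$ is smooth with bounded first and second derivatives and $\nabla^2h\le I_m/2$. Then the integrand in (8) is at most the posterior mean of $\mathcal Q(h)$.*

**Proof.** We have $g=E[\nabla h\mid y]$ and $\Delta f/f=E[\Delta h+\|\nabla h\|^2\mid y]$. So the integrand equals

$$E[2\Delta h+\|\nabla h\|^2\mid y]+\sum_{i=1}^m\mathrm{Var}(\partial_ih\mid y).$$

The negative log posterior density has Hessian at least $I_m/2$. By the Brascamp–Lieb inequality, the sum is at most $2E[\|\nabla^2h\|_F^2\mid y]$. $\square$

**Proof of Proposition 3.** Put $c_\ell=a_\ell/w_\ell\le r_\ell-2$, $t_\ell=\tau^2+\|P_\ell\theta\|^2$ and $h_\ell=-c_\ell\log t_\ell$. Then $h=\log\pi=\sum_\ell w_\ell h_\ell$, and

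$$\nabla h_\ell=-\frac{2c_\ell}{t_\ell}P_\ell\theta,\qquad \nabla^2h_\ell=-\frac{2c_\ell}{t_\ell}\Big(P_\ell-\frac{2P_\ell\theta\theta^\top P_\ell}{t_\ell}\Big).$$

It follows that $\|\nabla^2h_\ell\|_F^2\le4c_\ell^2r_\ell/t_\ell^2$ and $\nabla^2h_\ell\le c_\ell P_\ell/(4\tau^2)\le P_\ell/8$. Since (5) implies $\sum_\ell w_\ell P_\ell\le I_m$, Lemma 2 applies.

We combine the overlapping windows by convexity, as in translation-invariant denoising [9]. By (5), Jensen's inequality applies to each entry of $\nabla h$ and $\nabla^2h$, and gives $\mathcal Q(h)\le\sum_\ell w_\ell\mathcal Q(h_\ell)$. Direct calculation yields

$$\mathcal Q(h_\ell)\le-\frac{4c_\ell(r_\ell-2-c_\ell)}{t_\ell}-\frac{4c_\ell\{(2+c_\ell)\tau^2-2c_\ell r_\ell\}}{t_\ell^2}\le-\frac{8c_\ell\tau^2}{t_\ell^2}.$$

Let $\theta^*$ be a draw from the posterior distribution. By (8), Lemma 2 and Jensen's inequality,

$$m-R(\theta,\widehat\theta^\pi)\ge8\tau^2\sum_\ell a_\ell\big(\tau^2+E\|P_\ell\theta^*\|^2\big)^{-2}.$$

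Each coordinate of $g$ is bounded in absolute value by $\max_\ell c_\ell/\tau\le\tau/2$. The posterior covariance matrix is at most $2I_m$ by the Brascamp–Lieb inequality. Hence

$$\tau^2+E\|P_\ell\theta^*\|^2\le\tau^2+2(\|P_\ell\theta\|^2+r_\ell)+|W_\ell|\tau^2/2+2r_\ell\le2\big(|W_\ell|\tau^2+\|P_\ell\theta\|^2\big),$$

which proves (6).

For Part (ii), let $\xi_1,\xi_2,\dots$ be the inner products of $\theta$ with the chosen vectors. Then $\pi(\theta)\le C\prod_j(1+|\xi_j|)^{-1}$. If $n_\ell<2a_\ell$ for all $\ell$, the exponent $-1$ can be replaced by a smaller one. This proves the assertion on propriety.

Since $h$ is Lipschitz, $f\le C\pi$. At most one further coordinate is needed to complete the $\xi_j$, so

$$\int_{\|y\|\le r}f=O\{r(\log r)^m\}=O(r^2).$$

Let $\bar f(r)$ be the surface integral of $f$ over $\{\|y\|=r\}$. By the Cauchy–Schwarz inequality, $\int_r^{2r}dt/\bar f(t)\ge c$ for large $r$. Brown [7] showed that a generalized Bayes estimator with bounded risk is admissible if $\int_1^\infty dr/\bar f(r)=\infty$. This completes the proof. $\square$

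**Proof of Proposition 4.** Put $\beta=m+1/2$, so that $m<\beta<2(m-2)$. We start from a marginal density of the type in [24],

$$f_0(y)=\int_2^\infty\phi_s(y)s^{-5/4}ds\ \propto\ \int_0^{1/2}x^{\beta/2-1}e^{-x\|y\|^2/2}dx.$$

With $t=\|y\|^2$, we have $\nabla\log f_0=-\varphi(t)y/t$, where $\varphi(t)$ is the mean of a $\chi^2_\beta$ variable truncated to $[0,t/2]$. Thus $\varphi$ is increasing and $ct/(1+t)\le\varphi(t)\le\beta$. For $f_0$, the integrand in (8) is

$$-\frac{\varphi(t)\{2(m-2)-\varphi(t)\}}{t}-4\varphi'(t)\le-\frac{c}{1+t}.$$

Define $\|f\|_*=\sup_y\sum_{j=0}^2(1+\|y\|)^{\beta+j}\|\nabla^jf(y)\|$. Then $\|f_0\|_*<\infty$ and $f_0(y)\ge c(1+\|y\|)^{-\beta}$. Consequently, any prior whose marginal density is close enough to $f_0$ in this norm is proper and minimax.

The map $s\mapsto\phi_s$ is continuous in this norm. Taking sufficiently fine Riemann sums on the intervals $[2,3],[3,4],\dots$, we can approximate $f_0$ as closely as we wish by a series $\sum_{j\ge1}c_j\phi_{s_j}$ with $c_j>0$ and $s_j\ge2$.

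Choose positive integers $n_j$ with $n_{j+1}\ge n_j+j$. Let $B_1=\mathbb R$. For $j\ge2$, let $B_j$ be the set of $x$ for which the fractional part of $2^{n_j}x$ is below $2^{-j}$. These sets depend on disjoint blocks of binary digits and have summable densities. So the sets $E_j=B_j\setminus\bigcup_{l>j}B_l$ partition $\mathbb R$ up to a null set. Each $E_j$ has period $2^{-n_j}$ and positive density $d_j$. Put

$$\pi(\theta)=\sum_jc_jd_j^{-1}1_{E_j}(\theta_1)\,\phi_{s_j-1}(\theta).$$

Exactly one term is nonzero at almost every $\theta$, and $\theta_1$ determines which one. Hence $\pi$ has the required form. Its marginal density is $\sum_jc_j\phi_{s_j}(y)\eta_j(y_1)$, where $\eta_j(y_1)$ is the mean of $d_j^{-1}1_{E_j}$ under $\mathcal N((1-s_j^{-1})y_1,\,1-s_j^{-1})$.

The Fourier coefficients of $d_j^{-1}1_{E_j}$ have modulus at most $1$, and its constant term is $1$. Therefore $\eta_j-1$ and its first two derivatives tend uniformly to zero as $n_j\to\infty$, whatever the later $n_l$ are. If the $n_j$ are chosen successively large enough, $\sum_j\|c_j\phi_{s_j}(\eta_j-1)\|_*$ is as small as we wish. The prior is then proper and minimax. By Proposition 1, it violates (A1). $\square$

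**Proof of Proposition 6.** Colour each site by its position in the tile that contains it. Suppose that two sites of the same colour lie in tiles $t+W$ and $t'+W$ and are adjacent. Then $t-t'\in W-W$, so the tiles intersect and $t=t'$. The sites then coincide, a contradiction. Thus the graph is $k$-colourable, and all potentials have rank at most $k-p$.

If $k\le p+2$, Proposition 1 leaves only the constant prior, which is improper and inadmissible. In the remaining cases we use Proposition 2.

- For $(p,k)=(0,3)$, $(1,4)$ and $(1,5)$, the value of $\alpha$ is $2m/3$, $m/2$ and $4m/5$. Each is below $m-2$ when $m\ge11$, so every minimax prior is inadmissible and improper.
- For $(p,k)=(0,4)$, we have $\alpha=m$, so every minimax prior is improper.

In Part (i), a prior that happens to be intrinsic can only have a smaller $\alpha$. This proves necessity.

For sufficiency, apply Proposition 3 to (7) with $W_\ell=\ell+W$, $w_\ell=1/k$ and $r_\ell=k-p$. It gives minimaxity for $k\ge p+3$.

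If $p=0$, choose the coordinate vector $\mathbf e_\ell$ from the range of $P_\ell$. The inequality $1\le2(k-2)/k$ holds for $k\ge4$, and is strict for $k\ge5$.

If $p=1$, every site can reach $0$ by steps in $W$, because $W$ generates a finite group. For $\ell\ne0$, let $\ell'\in\ell+W$ be the next site on a shortest such path. The $m-1$ vectors $\mathbf e_\ell-\mathbf e_{\ell'}$ correspond to the edges of a spanning tree, so they are linearly independent. Each lies in the range of its $P_\ell$. The inequality $1\le2(k-3)/k$ holds for $k\ge6$. $\square$

**Proof of Proposition 7.** If $4$ divides $m$, colour the sites by their residues modulo $4$ and apply Proposition 2(iii).

Suppose that $4$ does not divide $m$. With indices modulo $m$, put

$$W_\ell=\{\ell,\dots,\ell+3\},\qquad t_\ell=1+\sum_{i\in W_\ell}\theta_i^2,\qquad S=\sum_\ell t_\ell^{-1}.$$

For $x\in\mathbb R^4$, let $q(x)=(x_1^2-x_3^2)^2\sum_{i<j}x_i^2x_j^2$. Define

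$$\lambda_0=-\frac12\sum_\ell\log t_\ell,\qquad \lambda_1=-\sum_\ell\frac{q(\theta_{W_\ell})}{t_\ell^4}.$$

In each sum, the derivatives of order $j\ge1$ of the $\ell$th term are $O(t_\ell^{-j/2})$. Hence $\|\nabla\lambda_i\|^2\le CS$ and $\|\nabla^2\lambda_i\|_F\le CS$ for $i\in\{0,1\}$.

Write $\mathcal D\lambda=2\Delta\lambda+\|\nabla\lambda\|^2$. Since each site lies in four windows, direct calculation gives $\mathcal D\lambda_0=-N$, where

$$N=8\sum_\ell t_\ell^{-2}+\sum_i\theta_i^2\sum_{\substack{\ell<\ell'\\ i\in W_\ell\cap W_{\ell'}}}\big(t_\ell^{-1}-t_{\ell'}^{-1}\big)^2.\tag{19}$$

Put $\mathcal L=2\Delta\lambda_1+2\nabla\lambda_0^\top\nabla\lambda_1$. We claim that for some $c_2>0$,

$$\mathcal L\le-c_2S\quad\text{wherever}\quad N\le c_2S.\tag{20}$$

If not, there are points $\theta^{(n)}$ at which $N\le S/n$ and $\mathcal L>-S/n$. Let $b_n=\min_\ell t_\ell$ at these points. Then $1\le b_nS\le m$, so $b_nN\to0$. By (19), $b_n\to\infty$.

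Along a subsequence, $\theta^{(n)}/\sqrt{b_n}\to x\in[-\infty,\infty]^m$, and

$$t_\ell/b_n\to s_\ell=\sum_{i\in W_\ell}x_i^2\in[1,\infty].$$

Call a window finite if $s_\ell<\infty$. At least one window is finite. By (19), whenever $x_i\ne0$, the four windows containing $i$ have the same value of $s_\ell$.

Suppose that a finite window $W_\ell$ has at least two nonzero entries. One of them lies in $W_{\ell+1}$, so $s_{\ell+1}=s_\ell$ and $x_{\ell+4}^2=x_\ell^2$. Thus $W_{\ell+1}$ is also finite with at least two nonzero entries. Going round the cycle, we obtain $x_{i+4}^2=x_i^2$ for all $i$. Since $4$ does not divide $m$, it follows that $x_{i+2}^2=x_i^2$ for all $i$.

Hence every finite window has either a single nonzero entry or the form $(a,b,\pm a,\pm b)$. In both cases the nonnegative function $\bar q(\xi)=q(\xi)/\|\xi\|^8$ vanishes there. So $\nabla\bar q=0$ and $\Delta\bar q\ge0$ at every finite window.

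Now take a nonzero entry $x_i$ of a finite window. Then $W_i$ is finite, and has the form $(a,0,0,0)$ or $(a,b,\pm a,\pm b)$ with $a\ne0$. At such a point $\Delta\bar q>0$. The infinite windows contribute nothing in the limit, and $\sqrt{b_n}\,\nabla\lambda_0$ is bounded. Therefore

$$b_n\mathcal L\to-2\sum_{\ell:\,s_\ell<\infty}\Delta\bar q(x_{W_\ell})<0.$$

This contradicts $b_n\mathcal L>-m/n$, and proves (20).

For $\beta>0$, we have $\mathcal D(\lambda_0+\beta\lambda_1)=-N+\beta\mathcal L+\beta^2\|\nabla\lambda_1\|^2$. Where $N\le c_2S$, this is at most $(-c_2\beta+C\beta^2)S$. Elsewhere it is at most $(-c_2+C\beta+C\beta^2)S$. Fix $\beta$ small, and then take $\beta'>0$ small enough. The function $\lambda=(1+\beta')\lambda_0+\beta\lambda_1$ then satisfies $\mathcal D\lambda\le-cS$ everywhere.

Put $h(\theta)=\lambda(\theta/\tau)$. Since $S\le m$, for large $\tau$ we have $\nabla^2h\le I_m/2$ and

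$$\mathcal Q(h)(\theta)\le(-c\tau^{-2}+Cm\tau^{-4})\,S(\theta/\tau)<0.$$

By Lemma 2, the prior $\pi=e^h$ is minimax. Its potentials involve four consecutive sites and satisfy (A2). It is proper because $\pi(\theta)\le\prod_\ell(1+\theta_\ell^2/\tau^2)^{-(1+\beta')/2}$. $\square$

## References

[1] J.O. Berger, C. Robert, Subjective hierarchical Bayes estimation of a multivariate normal mean: on the frequentist interface, Ann. Statist. 18 (1990) 617–651.

[2] J. Besag, Spatial interaction and the statistical analysis of lattice systems, J. Roy. Statist. Soc. Ser. B 36 (1974) 192–236.

[3] J. Besag, P. Green, D. Higdon, K. Mengersen, Bayesian computation and stochastic systems, Statist. Sci. 10 (1995) 3–66.

[4] D. Bhadra, N. Polson, Horseshoe priors for spatial small area estimation: regular variation, tail robustness, and deep learning, arXiv:2606.30659 (2026).

[5] P. Bhagwat, W.E. Strawderman, E.I. George, Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717 (2026).

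[6] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

[7] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855–903.

[8] L.D. Brown, L.H. Zhao, Estimators for Gaussian models having a block-wise structure, Statist. Sinica 19 (2009) 885–903.

[9] R.R. Coifman, D.L. Donoho, Translation-invariant de-noising, in: Wavelets and Statistics, Springer, New York (1995) 125–150.

[10] D.A. Coulson, M.T. Wells, Minimaxity and admissibility of Bayesian neural networks, arXiv:2604.04673 (2026).

[11] P. Diaconis, M. Shahshahani, On nonlinear functions of linear combinations, SIAM J. Sci. Statist. Comput. 5 (1984) 175–191.

[12] J.R. Faulkner, V.N. Minin, Locally adaptive smoothing with Markov random fields and shrinkage priors, Bayesian Anal. 13 (2018) 225–252.

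[13] S. Feldman, M.R. Gupta, B.A. Frigyik, Revisiting Stein's paradox: multi-task averaging, J. Machine Learn. Res. 15 (2014) 3621–3662.

[14] D. Fourdrinier, W.E. Strawderman, M.T. Wells, On the construction of Bayes minimax estimators, Ann. Statist. 26 (1998) 660–671.

[15] D. Geman, G. Reynolds, Constrained restoration and the recovery of discontinuities, IEEE Trans. Pattern Anal. Mach. Intell. 14 (1992) 367–383.

[16] J.L. Hodges, E.L. Lehmann, Some applications of the Cramér–Rao inequality, Proc. Second Berkeley Symp. Math. Statist. Probab. (1951) 13–22.

[17] W. James, C. Stein, Estimation with quadratic loss, Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1 (1961) 361–379.

[18] J.J. Karaganis, On the cube of a graph, Canad. Math. Bull. 11 (1968) 295–296.

[19] T. Kubokawa, W.E. Strawderman, On minimaxity and admissibility of hierarchical Bayes estimators, J. Multivariate Anal. 98 (2007) 829–851.

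[20] R. Nakada, T. Kubokawa, M. Ghosh, S. Karmakar, Shrinkage estimation with singular priors and an application to small area estimation, J. Multivariate Anal. 183 (2021) 104726.

[21] N. Robertson, D. Sanders, P. Seymour, R. Thomas, The four-colour theorem, J. Combin. Theory Ser. B 70 (1997) 2–44.

[22] C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, Proc. Third Berkeley Symp. Math. Statist. Probab. 1 (1956) 197–206.

[23] C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[24] W.E. Strawderman, Proper Bayes minimax estimators of the multivariate normal mean, Ann. Math. Statist. 42 (1971) 385–388.

[25] W.E. Strawderman, On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution, Proc. Sixth Berkeley Symp. Math. Statist. Probab. 1 (1972) 51–55.
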